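# Error bounds for misclassification probabilities of the linear and quadratic discriminant rules with any number of groups

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An observation is to be assigned to one of $k$ normal populations in dimension $p$, with unknown means and a common unknown covariance matrix. We approximate the expected probability of misclassification (EPMC) of the linear rule $W$ and of the quadratic likelihood ratio rule $Q$, with zero cut-off points, by an explicit normal probability. The error is shown to be at most $C\{(\log k)^2/\nu+(\log k)^{3/2}/(\nu N_*)^{1/2}\}$. Here $C$ is an absolute constant, $N_*$ is the smallest sample size, $n>p$ is the number of degrees of freedom of the pooled covariance matrix, and $\nu=p(n-p)/n$. No condition is placed on the means, and neither power of $\log k$ can be lowered. We also obtain an error bound with numerical constants for multivariate location and scale mixtures, which needs no lower bound on eigenvalues.

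*2020 Mathematics Subject Classification.* Primary 62H30; Secondary 62E17.

*Key words and phrases.* Discriminant analysis, Error bounds, High dimension, Location and scale mixture, Many groups.

## 1. Introduction

Consider assigning a $p\times1$ observation $x$ to one of $k$ populations $\Pi_j:N_p(\mu_j,\Sigma)$, whose parameters are estimated from samples of sizes $N_1,\dots,N_k$. The linear rule $W$ chooses the group with the smallest squared sample Mahalanobis distance. The quadratic rule $Q$ first multiplies the $j$th squared distance by $N_j/(N_j+1)$. Put $N=\sum N_j$, $n=N-k$ and $m=n-p$, and assume $m\ge1$.

For $k=2$, high-dimensional approximations of the EPMC were studied by Fujikoshi and Seo [9] and Matsumoto [12], among others. Fujikoshi proved error bounds for $W$ in [7] and for $Q$ in [8], by writing each statistic as a location and scale mixture of a normal variable. These bounds have order $N^{-1}$ when $p,m,N_1,N_2$ are comparable. For more groups, Schervish [14] gave large-sample expansions with $p$ and $k$ fixed. Abramovich and Pensky [1] gave separation conditions for accurate classification when $k$ is large. We know of no bound of the type in [8] that allows $k$ to grow.

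With $k$ groups the EPMC is determined by a $(k-1)$-dimensional distribution function, and the relevant correlation matrix can be arbitrarily close to singular. This limits the use of high-dimensional central limit theorems. Those that allow singular matrices give at best the square root of the desired order (Chernozhukov et al. [3], Fang and Koike [5], Fang et al. [6]). The derivative bounds used by Fang and Koike [4] and the expansions of Koike [11] involve the smallest eigenvalue.

Our main result, Theorem 3, is that the EPMC $e_1$ of either rule and the normal probability $\tilde e_1$ defined in (3) satisfy
$$
|e_1-\tilde e_1|\le C\left\{\frac{(\log k)^2}{\nu}+\frac{(\log k)^{3/2}}{\sqrt{\nu N_*}}\right\},\qquad \frac1\nu=\frac1p+\frac1m,\quad N_*=\min_jN_j. \tag{1}
$$
This holds for every $k\ge2$, every configuration of means and all sample sizes with $m\ge1$. For $k=2$ it has the order obtained in [8]. It also covers many groups with few observations each, since it tends to zero whenever $(\log k)^3=o(\nu)$, even if $N_*=1$. The constant $C$ is absolute, but we do not evaluate it.

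Section 2 gives the notation and extends the mixture inequality of [7] to several dimensions. Section 3 expresses the $k$ discriminant functions through a mixture with only scalar scale factors. Section 4 proves (1) and treats a known covariance matrix. Section 5 shows that both terms of (1) are needed.

## 2. Preliminaries

**2.1. Discriminant functions.** Let $\bar x_j$ be the sample means and $S$ the pooled covariance matrix. We consider the rule that minimizes
$$
D_j=a_j(x-\bar x_j)'S^{-1}(x-\bar x_j),\qquad \frac{N_j}{N_j+1}\le a_j\le1, \tag{2}
$$
where the $a_j$ are constants. The upper end points give $W$ and the lower ones give $Q$. The labels being arbitrary, it suffices to study
$$
e_1=\Pr\Big(D_1>\min_{j\ge2}D_j\ \Big|\ x\in\Pi_1\Big).
$$
Put $\delta_j=\Sigma^{-1/2}(\mu_j-\mu_1)$, $\Delta_j=|\delta_j|$ and $\sigma^2=n/m$, so that $p=\sigma^2\nu$. Let $\omega_{jj}=1+N_j^{-1}$, and $\omega_{ij}=1$ for $i\ne j$. Our approximation is
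$$
\tilde e_1=\Pr\Big(T^0_1>\min_{j\ge2}T^0_j\Big), \tag{3}
$$
where $(T_1^0,\dots,T_k^0)$ is normal with
$$
\mathrm E\,T_j^0=a_j(\Delta_j^2+p\omega_{jj}),\qquad
\mathrm{Cov}(T_i^0,T_j^0)=a_ia_j\Big\{\sigma^2(4\omega_{ij}\delta_i'\delta_j+2p\omega_{ij}^2)+\frac2m(\delta_i'\delta_j)^2\Big\}.
$$

**2.2. Error bounds for a multivariate location and scale mixture.** For a positive definite $q\times q$ matrix $V$, let $F_V$ be the distribution function of $N_q(0,V)$, and put $L=4\log(q+1)$. For a vector $h$ and a symmetric matrix $H$, write $\partial_h=\sum h_j\partial_j$ and $\partial_H=\sum H_{ij}\partial_i\partial_j$. Recall that the derivative of $F_V$ with respect to $V$ in the direction $H$ is $\frac12\partial_HF_V$.

The letter $J$ always denotes a set of one or two indices. Define
$$
|h|_J=\max|w'h|,\qquad |H|_J=\max|w'Hw|,
$$
where $w$ ranges over the vectors supported on $J$ with $w'Vw=1$. Let $\|h\|_V=\max_J|h|_J$, and let $\|H\|_V$ be the spectral norm of $V^{-1/2}HV^{-1/2}$. All these quantities decrease when $V$ increases.

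The next proof uses Nazarov's [13] argument with disjoint normal cells. Fang et al. [6] applied that argument to faces of higher codimension, assuming that small principal submatrices are well conditioned. We avoid such a condition by comparing the contribution of each face with the angle of its normal cone.

**LEMMA 1.** *Fix $V$ and $y$, and put $\Lambda_J=3+|y|_J^2$. There are numbers $0\le\pi_J\le\exp(-|y|_J^2/2)$, with $\sum_J\pi_J\Lambda_J^r\le L^r$ for $0\le r\le2$, such that at the point $y$*
$$
|\partial_hF_V|\le\sum_{|J|=1}\pi_J\Lambda_J^{1/2}|h|_J,\qquad
|\partial_g\partial_hF_V|\le\sum_J\pi_J\Lambda_J|g|_J|h|_J,\qquad
|\partial_HF_V|\le2\sum_J\pi_J\Lambda_J|H|_J .
$$

PROOF. Rescale so that $V_{jj}=1$. Write $V_{ij}=n_i'n_j=\cos\vartheta_{ij}$ with linearly independent unit vectors $n_j\in\mathbb R^q$. Then $F=F_V(y)$ is the standard normal measure of $\mathcal K=\{z:n_j'z\le y_j\text{ for all }j\}$. Let $P_J$ be the conditional probability of $\mathcal K$ given $n_j'z=y_j$ for $j\in J$. For $J=\{j\}$ and $J=\{i,j\}$, respectively,
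$$
\partial_jF=\frac{P_J\exp(-|y|_J^2/2)}{\sqrt{2\pi}},\qquad
\partial_i\partial_jF=\frac{P_J\exp(-|y|_J^2/2)}{2\pi\sin\vartheta_{ij}}.
$$
In these two cases set $\pi_J=\Lambda_J^{-1/2}\partial_jF$ and $\pi_J=\Lambda_J^{-1}\sin^2\vartheta_{ij}\,\partial_i\partial_jF$.

Consider the points whose nearest point in $\mathcal K$ has exactly the constraints in $J$ active. These cells are disjoint. Each is the orthogonal sum of a face and the cone generated by $n_j$, $j\in J$. The affine hull of the face has distance $a=|y|_J$ from the origin. Hence the cell has measure at least
$$
P_J(2\pi)^{-|J|/2}\exp(-a^2/2)\int_{\rm cone}\exp(-a|u|-|u|^2/2)\,du .
$$
The integral equals $I(a)$ if $|J|=1$ and $\vartheta_{ij}\{1-aI(a)\}$ if $|J|=2$, where $I$ is Mills' ratio. The classical inequalities
$$
\frac2{a+\sqrt{a^2+4}}\le I(a)\le\frac{a^2+2}{a^3+3a}
$$
give $I(a)\ge\Lambda_J^{-1/2}$ and $1-aI(a)\ge\Lambda_J^{-1}$. As $\vartheta\ge\sin\vartheta$, the cell has measure at least $\pi_J$. Thus $\sum\pi_J\le1$.

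Since $P_J\le1$, we have $\sum\pi_J\exp(\Lambda_J/2)\le1.04q+0.12q(q-1)$. The function $(\log u)^2$ is increasing and concave for $u\ge2.72$, so Jensen's inequality gives
$$
\sum\pi_J\Lambda_J^2\le\big[2\log\{2.72+1.04q+0.12q(q-1)\}\big]^2\le L^2 .
$$
Hölder's inequality gives the other values of $r$.

The probability $P_{\{j\}}$ is unchanged when $y$ moves along the $j$th column of $V$. Therefore
$$
\sum_iV_{ij}\partial_i\partial_jF=-y_j\partial_jF. \tag{4}
$$
So the Hessian of $F$ is the sum of $\mathrm{diag}(-y_j\partial_jF)$ and, for each $J=\{i,j\}$, the block
$$
\partial_i\partial_jF\begin{pmatrix}-V_{ij}&1\\1&-V_{ij}\end{pmatrix}.
$$
Let $V_J$ be the corresponding submatrix of $V$. After multiplication by $V_J^{1/2}$ on both sides, this block has eigenvalues $\pm\pi_J\Lambda_J$. The three inequalities follow. $\square$

**LEMMA 2.** *At every point,*
$$
|\partial_hF_V|\le L^{1/2}\|h\|_V,\qquad |\partial_g\partial_hF_V|\le L\|g\|_V\|h\|_V,\qquad |\partial_HF_V|\le2L\|H\|_V,
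$$
$$
|\partial_h\partial_HF_V|\le9L^{3/2}\|h\|_V\|H\|_V,\qquad |\partial_H^2F_V|\le5L^2\|H\|_V^2 .
$$

PROOF. The first line follows from Lemma 1. Summing (4) gives $\partial_VF=-y'\nabla F$. With $F''$ the Hessian, differentiation gives
$$
\partial_h\partial_VF=-h'\nabla F-h'F''y,\qquad \partial_V^2F=3y'\nabla F+y'F''y .
$$
By Lemma 1 and $|y|_J^2=\Lambda_J-3$, their absolute values are at most $L^{3/2}\|h\|_V$ and $L^2$.

If $0\prec A\preceq V$, then $F_V$ is an average of translates of $F_A$. Hence $|\partial_h\partial_AF_V|\le L^{3/2}\|h\|_A$ and $|\partial_A^2F_V|\le L^2$. The second bound extends to singular $A\succeq0$ by continuity.

Now let $\|H\|_V=1$. For the fourth inequality write $H=4A-3V$, where $V/2\preceq A\preceq V$, and note that $4\sqrt2+3<9$. For the fifth use $\partial_H^2=2\partial_{A_+}^2+2\partial_{A_-}^2-\partial_V^2$ with $A_\pm=(V\pm H)/2$. $\square$

**THEOREM 1.** *Let $Y=V^{1/2}Z-U$, where $Z\sim N_q(0,I)$ is independent of the random vector $U$ and the random positive definite matrix $V$. Assume finite second moments, and put $u_0=\mathrm E\,U$ and $V_0=\mathrm E\,V$. Then*
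$$
\sup_y|\Pr(Y\le y)-F_{V_0}(y+u_0)|\le5L\,\mathrm E\|U-u_0\|_{V_0}^2+5L^2\,\mathrm E\|V-V_0\|_{V_0}^2 .
$$

PROOF. Put $h=U-u_0$, $H=V-V_0$, $a=L^{1/2}\|h\|_{V_0}$ and $b=L\|H\|_{V_0}$. Let $f(\tau)=F_{V_0+\tau H}(y+u_0+\tau h)$. Since $\mathrm Ef'(0)=0$, it suffices to show that
$$
|f(1)-f(0)-f'(0)|\le5(a^2+b^2).
$$
If $\|H\|_{V_0}\le1/4$, Lemma 2 gives
$$
|f''|\le\tfrac43a^2+9(\tfrac43)^{3/2}ab+\tfrac{20}9b^2\le10(a^2+b^2).
$$
Otherwise $b>\log2$, and the remainder is at most $1+a+b\le5(a^2+b^2)$. $\square$

## 3. A location and scale mixture for $k$ discriminant functions

Given the training samples, the differences of the $W$ scores are normal with a covariance matrix of rank at most $p$. For large $k$ this matrix is far from its mean, so Theorem 1 cannot be applied to it with profit. We derive another expression.

By invariance take $\Sigma=I$ and $\mu_1=0$. Put $B=(m/n)S^{-1}$ and $T_j=(m/n)D_j$. From now on $q=k-1$, so that $L=4\log k$. We write
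$$
d=(\nu/N_*)^{1/2},\qquad \epsilon=(L^2+L^{3/2}d)/\nu .
$$
The letters $C$ and $c$ denote positive absolute constants. In proving (1) we may assume
$$
L^2\le c_0\nu \tag{5}
$$
for a sufficiently small absolute constant $c_0$, since otherwise (1) is trivial. In particular $p$ and $m$ are large. Lemmas 3–6 are stated under (5). An event of probability at most $C\exp(-c\nu)$ is called *negligible*. By (5), a union of $Ck^2$ negligible events is negligible.

Take the following variables, all independent:
$$
Z,Z^*\sim N_p(0,I),\qquad z_j\sim N_p(0,N_j^{-1}I),\qquad \zeta_j\sim N(0,N_j^{-1}),
$$
$$
m\tilde B^{-1}\sim W_p(n+1,I),\qquad \alpha=m/\chi^2_{m+1},\qquad \gamma=(1+\chi^2_{p-1}/\chi^2_{m+2})^{1/2}.
$$
Note that $\mathrm E\tilde B=I$. Put $R=|Z|$ and $\xi_j=\delta_j+z_j$. Let $(\theta,\theta^*)$ be the Gram–Schmidt orthonormalization of $(Z,Z^*)$, and define
$$
u_1=\gamma^{-1}\theta+(1-\gamma^{-2})^{1/2}\theta^*,\qquad u_2=(1-\gamma^{-2})^{1/2}\theta-\gamma^{-1}\theta^*,\qquad G=I+(\gamma-1)u_2u_2' .
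$$

**THEOREM 2.** *Let $p\ge2$ and $x\in\Pi_1$. The joint distribution of $x$, the $\bar x_j$ and $B$ is realized by*
$$
x=Ru_1,\qquad \bar x_j=\xi_j+(\zeta_j-\theta'z_j)\theta,\qquad
B=\alpha\gamma^2\theta\theta'+G\Big(\tilde B-\frac{\tilde Bu_1u_1'\tilde B}{u_1'\tilde Bu_1}\Big)G. \tag{6}
$$
*Consequently, with $r_j=a_j(\bar x_j'B\bar x_j-\xi_j'\tilde B\xi_j)$,*
$$
T_j=a_j\{\alpha R^2-2\alpha\gamma(\delta_j'Z+R\zeta_j)+\xi_j'\tilde B\xi_j\}+r_j. \tag{7}
$$

PROOF. The orthonormal pair $(u_1,u_2)$ is uniform and independent of $(R,\alpha,\gamma,\tilde B)$. Thus $x\sim N_p(0,I)$. Given all the variables other than the $z_j$ and $\zeta_j$, the $\bar x_j$ have the required independent normal laws.

Fix $u_1$, and partition $A\sim W_p(n,I)$ according to $u_1$ and its orthogonal complement. With $\beta=A_{22}^{-1}A_{21}$,
$$
A^{-1}=A_{11\cdot2}^{-1}(u_1-\beta)(u_1-\beta)'+A_{22}^{-1}.
$$
Here $A_{11\cdot2}\sim\chi^2_{m+1}$ is independent of $(\beta,A_{22})$, whose density is proportional to
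$$
|A_{22}|^{(m+1)/2}\exp\{-\tfrac12\mathrm{tr}\,A_{22}(I+\beta\beta')\}.
$$
Hence $\beta$ is spherical, $1+|\beta|^2$ has the law of $\gamma^2$, and
$$
A_{22}\mid\beta\ \sim\ W_{p-1}\big(n+1,(I+\beta\beta')^{-1}\big).
$$
Take $\beta=-(\gamma^2-1)^{1/2}u_2$. Then $u_1-\beta=\gamma\theta$ and $G^2=I+\beta\beta'$. The matrix in parentheses in (6) is $m$ times the inverse of a $W_{p-1}(n+1,I)$ matrix on $u_1^\perp$. This proves (6). Finally $Bu_1=\alpha\gamma\theta$, which gives (7). $\square$

Vectors in $\mathbb R^q$ will be indexed by $j=2,\dots,k$. Put $b_j=\mathrm E(T_j^0-T_1^0)$. Then (7) reads
$$
T_1-T_j=Y_j-b_j+r_1-r_j,\qquad Y=\rho_1X_1+\rho_2X_2+th+U, \tag{8}
$$
where
$$
\rho_1=\alpha\gamma/\sigma,\qquad \rho_2=\rho_1R/\sqrt p,\qquad t=(\alpha R^2-p)/(\sigma\sqrt{2p}),
$$
$$
X_{1j}=2\sigma a_j\delta_j'Z,\qquad X_{2j}=2\sigma\sqrt p\,(a_j\zeta_j-a_1\zeta_1),\qquad h_j=\sigma\sqrt{2p}\,(a_1-a_j),
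$$
$$
U_j=K_1-K_j,\qquad K_j=a_j(\xi_j'\tilde B\xi_j-\Delta_j^2-p/N_j).
$$
The location $U$ is independent of the other terms of $Y$.

Let $V_i=\mathrm{Cov}(X_i)$ and $V=V_1+V_2+hh'$. For $w\in\mathbb R^q$, put $w_1=-\sum_{j\ge2}w_j$ and $c_j=a_jw_j$. Then
$$
w'V_1w=4\sigma^2\Big|\sum_{j\ge2} c_j\delta_j\Big|^2,\qquad w'V_2w=4\sigma^2p\sum_{j\ge1}c_j^2/N_j. \tag{9}
$$
We also use
$$
s_j^2=\Delta_j^2+p/N_j+p/N_1,\qquad b_j^0=a_j\Delta_j^2,\qquad v_j=b_j^0+p/N_j+p/N_1 ,
$$
so that $s_j^2/2\le v_j\le s_j^2$. Suppose that a vector has entries $g_j+g_1$, where $|g_i|\le p/N_i$ for every $i$. By (9) and the Cauchy–Schwarz inequality, its norm $\|\cdot\|_{V_2}$ is at most $\sqrt3\,d$. Together with (2), this gives
$$
\|h\|_{V_2}\le(6/N_*)^{1/2},\qquad \|b-v\|_{V_2}+\|b^0-v\|_{V_2}\le Cd,\qquad \sigma^2s_j^2\le V_{jj}\le C\sigma^2s_j^2. \tag{10}
$$

Let $\Xi_J$ be the Gram matrix, in the inner product $\tilde B$, of the vectors $\delta_i,z_i$ with $i\in\{1\}\cup J$. Let $\eta$ be the smallest number such that
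$$
-\eta\,\mathrm E\,\Xi_J\preceq\Xi_J-\mathrm E\,\Xi_J\preceq\eta\,\mathrm E\,\Xi_J\qquad\text{for all }J.
$$
In particular $|U_j|\le\eta s_j^2$.

**LEMMA 3.** *We have $\mathrm E(\eta+\eta^2)^2\le CL/\nu$. For any fixed $c_1>0$, the event $\eta>c_1$ is negligible.*

PROOF. Take a $1/4$-net of the unit sphere of each form $\mathrm E\,\Xi_J$, whose rank is at most five. Then $\eta$ is at most twice the maximum of $Ck^2$ variables $|g'\tilde Bg-1|$. Here $g$ is normal with scalar covariance matrix, is independent of $\tilde B$, and satisfies $\mathrm E|g|^2=1$.

Now $g'\tilde Bg$ is the product of the independent variables $|g|^2$ and $m/\chi^2_{m+2}$. The usual chi-square moment bounds give $(\mathrm E|g'\tilde Bg-1|^r)^{1/r}\le C(r/\nu)^{1/2}$ for $1\le r\le c\nu$. The same bound therefore holds for $\eta$ when $L\le r\le c\nu$. Take $r=\max(L,4)$ for the first assertion. For the second, use Markov's inequality with $r$ a small multiple of $\nu$. $\square$

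**LEMMA 4.** *There is a number $0<\kappa\le CL/\nu$ such that*
$$
\Pr(Y\le b-\kappa v)-C\epsilon\le1-e_1\le\Pr(Y\le b+\kappa v)+C\epsilon .
$$

PROOF. Let $P$ be the projection onto the plane spanned by $Z$ and $Z^*$. Consider the variables
$$
\sqrt{N_j}\,\zeta_j,\qquad \sqrt p\,\theta'f/|f|,\qquad f'Z^*/|f|, \tag{11}
$$
where $f$ runs over the nonzero vectors among $\delta_j,z_j,\xi_j,\tilde B\xi_j$. There are at most $9k$ of them. Let $M$ be their largest absolute value. Let $\mathcal E$ be the event on which:

- $\alpha$, $\gamma^2/\sigma^2$, the two nonzero eigenvalues of $P\tilde BP$, and the eigenvalues of the Gram matrix of $Z/\sqrt p,\ Z^*/\sqrt p$ all lie in $[1/2,2]$;
- $|z_j|^2\le2p/N_j$ and $|\tilde B\xi_j|\le2\sigma|\xi_j|$ for all $j$;
- $\eta\le1/8$ and $M^2\le c_1\nu$, with $c_1$ small.

The ratio $|\tilde B\xi_j|/|\xi_j|$ has the law of $(m/\chi^2_{m+2})(1+\chi^2_{p-1}/\chi^2_{m+3})^{1/2}$, by the partition used in Theorem 2. Thus chi-square tail bounds and Lemma 3 show that the complement of $\mathcal E$ is negligible.

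Put $\psi_j=|P\xi_j|+|Pz_j|+|\zeta_j|$. By (6), $G\bar x_j=\xi_j+f_j$, where $f_j=Pf_j$ and $|f_j|\le\gamma\psi_j$. Therefore
$$
\frac{r_j}{a_j}=\alpha\gamma^2(\theta'\bar x_j)^2+2f_j'\tilde B\xi_j+f_j'\tilde Bf_j-\frac{\{u_1'\tilde B(\xi_j+f_j)\}^2}{u_1'\tilde Bu_1}.
$$
On $\mathcal E$ this is at most $C(\sigma^2\psi_j^2+|P\tilde B\xi_j|^2)$ in absolute value. Also $|Pf|^2\le C|f|^2M^2/p$ for each $f$ in (11). Hence
$$
|r_1|+|r_j|\le Cs_j^2M^2/\nu\qquad\text{on }\mathcal E. \tag{12}
$$
When $M^2\le C_1L$, the right side is at most $\kappa v_j$ for a suitable $\kappa$. It remains to bound the probability that $\mathcal E$ holds, $M^2>C_1L$, and $|Y_j-b_j|\le|r_1|+|r_j|$ for some $j$.

On $\mathcal E$ we have $|t|\le3\sqrt\nu$. So (10) gives
$$
|Y_j|\le C\sigma s_j(M+d)+s_j^2/8,\qquad b_j\ge s_j^2/2-C\sigma s_jd .
$$
For small $c_1$, the right side of (12) is at most $s_j^2/8$. An index $j$ as above must therefore satisfy $s_j\le C\sigma(M+d)$, and then
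$$
|Y_j-b_j|\le C\sigma s_jM^2(M+d)/\nu. \tag{13}
$$

We claim that for every variable $g$ in (11), every interval $I$ and every $i\ge1$,
$$
\Pr(\mathcal E,\ Y_j\in I,\ g^2>i)\le C\,\frac{|I|}{\sigma s_j}\exp(-ci). \tag{14}
$$
Retain from $\mathcal E$ only the condition $\rho_2\ge c$, and condition on $R,Z^*,\alpha,\gamma,\tilde B$ and the $z_j$. Then $Y_j$ is an affine function of $(\sqrt p\,\theta,\sqrt{N_1}\zeta_1,\dots,\sqrt{N_k}\zeta_k)$, with a gradient of length at least $c\sigma s_j$. The variable $g$ is either a unit linear form in this vector or a standard normal variable fixed by the conditioning.

Only a two-dimensional projection of $\sqrt p\,\theta$ is involved. For $p\ge8$ its density is at most twice that of $N_2(0,2I)$. We may thus work with normal variables, and the case of a fixed $g$ is immediate. In the other case we have a centered normal pair $(g_1,g_2)$ with variances in $[1,2]$. Write $g_2=\beta g_1+g_3$ with $g_3$ independent of $g_1$. Then $g_2^2>i$ implies $g_1^2>i/8$ or $g_3^2>i/4$, which proves (14).

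Split according to $i<M^2\le i+1$, and sum over $j$ and $g$. By (13) and (14), the remaining probability is at most
$$
Ck^2\sum_{i\ge C_1L-1}\frac{i(\sqrt i+d)}\nu\exp(-ci)\le C\,\frac{1+d}\nu ,
$$
provided that $C_1$ is large. $\square$

## 4. Approximations for the EPMC and their error bounds

We treat the scale factors and the location in (8) in turn.

**LEMMA 5.** $\ \sup_y|\Pr(\rho_1X_1+\rho_2X_2+th\le y)-F_V(y)|\le C\epsilon$.

PROOF. We first remove the dependence between $X_1=X_1(Z)$ and $R$. Let $\tilde Z$ be an independent copy of $Z$. Let $f(\tau)$ be the probability in the lemma with $X_1$ evaluated at $Z_\tau=\tau Z+(1-\tau^2)^{1/2}\tilde Z$, while $\rho_2$ and $t$ are still evaluated at $Z$. Thus
$$
f(\tau)=\mathrm E\,F_{\rho_2^2V_2}\big(y-\rho_1X_1(Z_\tau)-th\big).
$$
By normal integration by parts, $f'(\tau)$ is the expected sum of the mixed derivatives of the integrand in corresponding coordinates of $Z_\tau$ and $Z$. The dependence on $Z$ is through $R^2$. Averaging over $\tilde Z$, we obtain
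$$
f'(\tau)=-\mathrm E\Big[\partial_g\Big(\frac{\rho_1^2}p\partial_{V_2}-\frac{\sqrt2\,\alpha}{\sigma\sqrt p}\partial_h\Big)F_{V(\tau)}(y-\tau g-th)\Big],
$$
where $g=\rho_1X_1(Z)$ and $V(\tau)=(1-\tau^2)\rho_1^2V_1+\rho_2^2V_2$.

Let $M_1$ be the largest length of the projection of $Z$ onto a span of at most two $\delta_j$. Then $\mathrm EM_1^2\le CL$ and $\|g\|_{V(\tau)}\le(1-\tau^2)^{-1/2}M_1$. Lemma 2 and (10) give
$$
|f'(\tau)|\le\frac C{\sqrt{1-\tau^2}}\,\mathrm E\Big[M_1\Big(\frac{L^{3/2}}{R^2}+\frac L{R\sqrt{N_*}}\Big)\Big]\le\frac{C\epsilon}{\sqrt{1-\tau^2}}.
$$
Hence $|f(1)-f(0)|\le C\epsilon$.

Next, $f(0)=\mathrm E\,\Psi(\lambda,t)$, where $\lambda=(\log\rho_1,\log\rho_2)$ and
$$
\Psi(\lambda,t)=F_{\exp(2\lambda_1)V_1+\exp(2\lambda_2)V_2}(y-th).
$$
By Lemma 2, the first and second derivatives of $\Psi$ in $\lambda$ are everywhere bounded by $CL$ and $CL^2$. At $\lambda=0$ we also have
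$$
|\partial_t\Psi|\le C(L/N_*)^{1/2},\qquad |\partial_t\nabla_\lambda\Psi|\le CL^{3/2}N_*^{-1/2}.
$$
The moments of logarithms of chi-square variables give $|\mathrm E\lambda|+\mathrm E|\lambda|^2\le C/\nu$. Moreover $\mathrm Et^2\le C$. Expanding in $\lambda$, and replacing $\nabla_\lambda\Psi(0,t)$ by $\nabla_\lambda\Psi(0,0)$, we get $|f(0)-\mathrm E\Psi(0,t)|\le C\epsilon$.

Finally,
$$
t=\frac{(R^2-p)-(p/m)(\chi^2_{m+1}-m-1)}{\sigma\sqrt{2p}}+t_1,\qquad \mathrm E|t_1|\le Cm^{-1/2}.
$$
The fraction has variance $1+O(m^{-1})$. By the $L^1$ Berry–Esseen bound for its two independent terms, $t$ can be coupled with $t_0\sim N(0,1)$ so that $\mathrm E|t-t_0|\le C\nu^{-1/2}$. Since $\mathrm E\Psi(0,t_0)=F_V(y)$, the lemma follows. $\square$

With the notation of (9), define a quadratic form $\mathcal Q$ and a matrix $\Omega$ by
$$
\mathcal Q(w)=\sum_{i,j\ge1}c_ic_j\Gamma_{ij}^2,\qquad \Gamma_{ij}=\mathrm E\,\xi_i'\xi_j,
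$$
$$
w'\Omega w=\frac2m\mathcal Q(w)+\sum_{j\ge1}\frac{c_j^2}{N_j}\Big(4\Delta_j^2+\frac{2p}{N_j}\Big).
$$
Direct comparison with (3) shows that
$$
1-\tilde e_1=F_{V+\Omega}(b),\qquad w'\Omega w\le2\mathcal Q(w)/\nu. \tag{15}
$$

**LEMMA 6.** *If $y=b+\kappa v$ with $|\kappa|\le1/2$, then $|\mathrm E\,F_V(y-U)-F_{V+\Omega}(y)|\le C\epsilon$.*

PROOF. Let $U^0\sim N_q(0,\Omega)$ be independent of all other variables. Then $F_{V+\Omega}(y)=\mathrm EF_V(y-U^0)$.

*Two reductions.* Suppose that $s_j>\sigma\nu$. By (10) and (15), $y_j\ge s_j^2/5$ and $V_{jj}+\Omega_{jj}\le Cs_j^4/\nu$. Since $|U_j|\le\eta s_j^2$, failure of the $j$th constraint is negligible in both probabilities. We delete all such coordinates.

Next we replace $V$ by $V+\nu^{-4}\mathrm{diag}(V_{jj})$. By the first inequality of Lemma 1, this changes $F_V$ uniformly by at most $CL/\nu^2$. The relations (10) remain true. All norms $|\cdot|_J$ now refer to the new $V$, and $|y|_J\le C\nu^3$ for every $J$.

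*A bound for $\mathcal Q$.* Let $w$ be supported on $J=\{i,j\}$, and put $s=\max(s_i,s_j)$. The case $|J|=1$ is the same with one term omitted. With $\mathcal A^2=\Delta_i^2\Delta_j^2-(\delta_i'\delta_j)^2$,
$$
\mathcal Q(w)=(w'b^0)^2-2c_ic_j\mathcal A^2+\sum_{l\in\{1,i,j\}}\frac{pc_l^2}{N_l}\Big(2\Delta_l^2+\frac p{N_l}\Big).
$$
Since $\mathcal A$ is the area spanned by $\delta_i$ and $\delta_j$, we have $|c_i|\mathcal A\le\Delta_j|c_i\delta_i+c_j\delta_j|$. The same holds with $i$ and $j$ exchanged. So (9) yields
$$
\mathcal Q(w)\le(w'b^0)^2+\frac{s^2}{2\sigma^2}\,w'Vw .
$$
By (10), $s/\sigma\le C|v|_J$ and $|v|_J+|b^0|_J\le C(|y|_J+d)$. Hence
$$
\mathcal Q(w)\le C(|y|_J+d)^2\,w'Vw. \tag{16}
$$

*Integration by parts.* The density of $A=m\tilde B^{-1}$ is proportional to $|A|^{m/2}\exp(-\mathrm{tr}A/2)$. Integrate by parts in the direction $\xi_j\xi_j'$, as in Haff [10]. For a bounded function $f=f(K_1,\dots,K_k)$ with bounded derivatives, this gives
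$$
\mathrm E[\xi_j'(\tilde B-I)\xi_j\,f]=\frac2m\sum_ia_i\,\mathrm E[(\xi_i'\tilde B\xi_j)^2\partial_if].
$$
Normal integration by parts in $z_j$ gives
$$
\mathrm E[(|\xi_j|^2-\Gamma_{jj})f]=\frac{2a_j}{N_j}\mathrm E[(\delta_j+\xi_j)'\tilde B\xi_j\,\partial_jf].
$$
Therefore $\mathrm E[Uf(U)]=\mathrm E[\widehat\Omega\nabla f(U)]$, where $\widehat\Omega$ is the symmetric matrix with
$$
w'\widehat\Omega w=\frac2m\sum_{i,j\ge1}c_ic_j(\xi_i'\tilde B\xi_j)^2+2\sum_{j\ge1}\frac{c_j^2}{N_j}(\delta_j+\xi_j)'\tilde B\xi_j .
$$
On the index set $\{1\}\cup J$, the matrix $\widehat\Gamma=(\xi_i'\tilde B\xi_j)$ lies between $(1-\eta)_+\Gamma$ and $(1+\eta)\Gamma$. By the Schur product theorem, this order is preserved under entrywise squaring. Each term of the second sum differs from its mean by a relative amount at most $2\eta$.

Also $w'U=-\mathrm{tr}\{\mathrm{diag}(c_j)(\widehat\Gamma-\Gamma)\}$, so $|w'U|\le\eta\{3\mathcal Q(w)\}^{1/2}$ for $w$ supported on $J$. Thus (15) and (16) give
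$$
|\Omega|_J\le\frac C\nu(|y|_J+d)^2,\qquad |\widehat\Omega-\Omega|_J\le C(\eta+\eta^2)|\Omega|_J,\qquad |U|_J\le C\eta(|y|_J+d). \tag{17}
$$

*Interpolation.* Put $y_\tau=y-\sqrt\tau\,U-\sqrt{1-\tau}\,U^0$. Then
$$
\frac{\mathrm d}{\mathrm d\tau}\mathrm EF_V(y_\tau)=\frac12\mathrm E\,\partial_{\widehat\Omega-\Omega}F_V(y_\tau).
$$
By Lemma 1 and (17), its absolute value is at most
$$
\frac C\nu\,\mathrm E\Big[(\eta+\eta^2)\sum_J\pi_J\Lambda_J(|y|_J+d)^2\Big], \tag{18}
$$
where $\pi_J$ and $\Lambda_J$ are evaluated at $y_\tau$.

The sets with $|y|_J^2\le C_2(L+d^2)$ contribute at most $C(L/\nu)^{1/2}L(L+d^2)/\nu$, by Lemmas 1 and 3. This is at most $C\epsilon$, because $L\le\nu$ and $d^2\le\nu$.

For all the other sets, (17) shows that $|y_\tau|_J\ge|y|_J/2$ outside a negligible event. Then $\pi_J\Lambda_J\le C\exp(-|y|_J^2/16)$, so their part of the sum in (18) is at most $C$ when $C_2$ is large. On the negligible event the sum is at most $CL\nu^6$, and the Cauchy–Schwarz inequality bounds its contribution by $C/\nu$. Hence (18) is at most $C\epsilon$, and integration over $\tau$ completes the proof. $\square$

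**THEOREM 3.** *There is an absolute constant $C$ with the following property. For all $k\ge2$, all populations $N_p(\mu_j,\Sigma)$ with $\Sigma$ positive definite, all $N_j\ge1$ with $m\ge1$, and every rule (2),*
$$
|e_1-\tilde e_1|\le C\left\{\frac{(\log k)^2}{\nu}+\frac{(\log k)^{3/2}}{\sqrt{\nu N_*}}\right\}.
$$

PROOF. Assume (5), and let $\kappa\le1/2$ be as in Lemma 4. Apply Lemma 5 conditionally on $U$, and then Lemma 6. This gives
$$
|\Pr(Y\le b\pm\kappa v)-F_{V+\Omega}(b\pm\kappa v)|\le C\epsilon .
$$
Let $y$ lie on the segment between $b-\kappa v$ and $b+\kappa v$. By (10), $|v|_J\le C(|y|_J+d)$ in the norms of $V+\Omega$. Lemma 1 then gives $|\partial_vF_{V+\Omega}(y)|\le C(L+L^{1/2}d)$. Since $\kappa\le CL/\nu$,
$$
|F_{V+\Omega}(b\pm\kappa v)-F_{V+\Omega}(b)|\le C\epsilon .
$$
Lemma 4 and (15) complete the proof. $\square$

The proof does not use the relation $n=N-k$. Letting $n\to\infty$ with the $N_j$ fixed, we obtain the result for a known covariance matrix.

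**COROLLARY 1.** *If $S$ is replaced by $\Sigma$ in (2), then Theorem 3 holds with $\nu=p$, and with $\sigma=1$ and $1/m=0$ in (3).*

As an example, let $N_j=N_*$ for all $j$, and let all pairwise Mahalanobis distances equal $\Delta$. For both $W$ and $Q$, the approximation is the single integral
$$
\tilde e_1=1-\int\Phi\Big(\frac{\Delta^2+u\sqrt{A_0}}{\sqrt{A_1}}\Big)^{k-1}\phi(u)\,du,
$$
where
$$
A_0=2\sigma^2\Big(\Delta^2+\frac{2p}{N_*}+\frac p{N_*^2}\Big)+\frac{\Delta^4}{2m},\qquad A_1=A_0+\frac{4\sigma^2\Delta^2}{N_*}+\frac{\Delta^4}m .
$$

## 5. Sharpness of the error bound

**THEOREM 4.** *Suppose that the $Q$-rule satisfies $|e_1-\tilde e_1|\le f_1(k)/\nu+f_2(k)/\sqrt{\nu N_*}$ in the whole range of Theorem 3, with $f_1,f_2$ finite. Then*
$$
\liminf_{k\to\infty}\frac{f_1(k)}{(\log k)^2}>0,\qquad \liminf_{k\to\infty}\frac{f_2(k)}{(\log k)^{3/2}}>0 .
$$

PROOF. Fix $q=k-1\ge3$, and define $y>0$ by $1-\Phi(y)=1/q$. As $k\to\infty$, we have $y^2\sim2\log k$, $q\phi(y)\sim y$ and $\Phi(y)^q\to\exp(-1)$.

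*The first term.* Fix $m$, let $N_1=\dots=N_k\to\infty$, and put $p=n-m$. Then $\nu\to m$. Let $\delta_2,\dots,\delta_k$ be $2y\sigma$ times the first $q$ coordinate vectors. The sampling errors of the means contribute only $O_P(\sigma)$ to $T_1-T_j$. Hence
$$
\frac{T_1-T_{j+1}}{4y\sigma^2}=\frac{(Bx)_j}\sigma-yB_{jj}+o_P(1),\qquad j=1,\dots,q.
$$
Partitioning the Wishart matrix after the first $q$ coordinates, we obtain
$$
1-e_1\to\mathrm E\,F_{\psi B_0^2}(y\,\mathrm{diag}B_0),\qquad 1-\tilde e_1\to F_{(1+2y^2/m)I}(y\mathbf 1).
$$
Here $mB_0^{-1}\sim W_q(m+q,I)$ and $\psi=m/\chi^2_{m+q+1}$ are independent, and $\mathrm{diag}B_0$ is the vector of diagonal entries.

Now let $m\to\infty$. We have
$$
\mathrm EB_0=\frac m{m-1}I,\qquad \mathrm E\,\psi B_0^2=\frac{m^2}{(m-1)(m-3)}I,
$$
$$
m\,\mathrm{Var}\,\psi\to2,\qquad m\,\mathrm{Cov}(u'B_0u,w'B_0w)\to2(u'w)^2 .
$$
The third absolute moments of $B_0-I$ and $\psi-1$ are $O(m^{-3/2})$. Write $\mathcal D=\sum\partial_j^2$. A second-order Taylor expansion shows that $m(\tilde e_1-e_1)$ has the iterated limit
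$$
\Big\{y\sum_j\partial_j+2\mathcal D+2y\sum_j\partial_j^3+\frac54\mathcal D^2\Big\}F_I(y\mathbf 1).
$$
Thus $f_1(k)$ is at least this quantity. As $k\to\infty$, its third term is asymptotic to $2\exp(-1)y^4$ and the other terms are $o(y^4)$. This proves the first assertion.

*The second term.* Let $N_2=\dots=N_k=N_*$ and $a=N_*/(N_*+1)$. Let $\delta_2=\dots=\delta_k$ lie on the first coordinate axis, with $a\Delta_j^2=2y(p/N_*)^{1/2}$. First let $N_1\to\infty$, so that $S\to I$ and $\nu\to p$. In the limit, (3) uses the exact mean and covariance matrix of the $T_j$.

Consider the centered vector with entries $\frac12(N_*/p)^{1/2}(T_1-T_j)+y$. The first coordinate of the data contributes a centered vector with third absolute moment $O(p^{-3/4})$. The other coordinates contribute, independently, $p^{-1/2}$ times a sum of $p-1$ independent copies of the vector $X$ with entries
$$
X_j=a\Big\{g_0g_j+\frac{g_0^2-g_j^2}{2\sqrt{N_*}}\Big\},
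$$
where the $g_j$ are independent standard normal variables. This vector has a density and moments of all orders. The one-term Edgeworth expansion ([2], Section 20) therefore holds uniformly over orthants, with remainder $o(p^{-1/2})$. Convolving it with the contribution of the first coordinate gives, as $p\to\infty$,
$$
\sqrt p\,(\tilde e_1-e_1)\to-\frac16\sum_{i,j,l}\mathrm E(X_iX_jX_l)\,\partial_i\partial_j\partial_lF_{\mathrm{Cov}(X)}(y\mathbf 1).
$$
As $N_*\to\infty$, we have $\mathrm{Cov}(X)\to I$ and $\sqrt{N_*}\,\mathrm E(w'X)^3\to3\sum_{i\ne j}w_i^2w_j$. Hence
$$
f_2(k)\ge\tfrac12q(q-1)\,y\,\phi(y)^2\Phi(y)^{q-2}\sim\tfrac12\exp(-1)\,y^3,
$$
which proves the second assertion. $\square$
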